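\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A short convergence proof for discretised Mat\'ern hypermodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Mat\'ern fields whose length-scaling is the exponential of another Mat\'ern field.
A theorem of Roininen, Girolami, Lasanen and Markkanen states that the finite difference discretisation of this hypermodel converges in mean square.
We give a short, self-contained proof based on two elementary inequalities.
The first compares the discrete and continuous Green's functions on the Fourier side.
The second is a stability estimate which involves only one-point moments of the length-scaling.
We need no finite difference error theory, no Sobolev embeddings and no moment bounds for suprema of random fields.
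The same proof covers all moments of the error, dimension three, and the Cauchy walk hyperprior.
\end{abstract}

\section{Introduction}

In Bayesian inversion, the unknown is usually a function, whereas the computations take place on a finite mesh.
A discrete prior should therefore approach a continuous-parameter random field when the mesh is refined.
Otherwise the information which it expresses depends on the mesh.

Mat\'ern priors are convenient in this respect, since they solve stochastic partial differential equations which have sparse discretisations (Lindgren et al.\ 2011 \cite{Lindgren}).
In order to recover smooth parts and edges simultaneously, Roininen et al.\ 2016 \cite{RGLM} made the length-scaling random. Their prior $v$ solves
\begin{equation}\label{eq:prior}
\left(1-\ell(x)^2\Delta\right)v=\sigma_0\,\ell(x)^{d/2}\,w,\qquad \ell=\exp(u),
\end{equation}
where $w$ is white noise and $u$ is an independent Mat\'ern field.
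Their main result \cite[Theorem 4.3]{RGLM} is that, when both $u$ and $v$ are discretised with finite differences, the discrete field $v^N$ converges to $v$ in mean square.
Our objective is a simpler proof of this theorem.

The proof in \cite{RGLM} passes through the continuous equation with an interpolated discrete length-scaling.
It combines a finite difference error estimate \cite{JS}, an $H^2$-estimate with a random constant, moment bounds for the extrema of log-normal fields \cite{Charrier}, a Sobolev embedding and a resolvent identity.
It also needs to control the supremum of the discrete length-scaling uniformly in $N$, and for this it appeals to convergence in discrete Sobolev norms.
Emzir et al.\ 2020 \cite{Emzir} study a Fourier--Galerkin discretisation with several layers, and obtain convergence in probability from similar operator bounds, H\"older regularity and tightness.
For deterministic coefficients, convergence rates for the covariances of mass-lumped finite element schemes are given by Almeida-Sousa et al.\ 2026 \cite{ABS}.

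We avoid these tools by means of two observations.
First, the mollified noise used in \cite{RGLM} makes the Fourier transform of the constant-coefficient discrete Green's function lie between zero and that of the continuous one.
Dominated convergence then replaces the error theory, for both layers at once.
Second, if the equation is tested with an odd power of the solution, then the random coefficient can be removed by the Cauchy--Schwarz inequality.
Hence its extrema never have to be estimated.

The ingredients have well-known origins.
Combining $L^2$-convergence of discrete Green's functions with monotonicity is the approach of Gy\"ongy and Mart\'inez 2006 \cite{GM} to semilinear elliptic equations with additive white noise, see also \cite{BP,MS}.
The relation between Steklov mollifiers and second differences is classical \cite{JS}, and comparison of symbols is the usual way to take continuum limits of lattice resolvents, see e.g.\ \cite{NT}.
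Testing with a monotone function of the solution is a standard device, see Brezis and Strauss 1973 \cite{BS}.
The variable coefficient is moved to the right-hand side also in \cite{RGLM,Emzir}.
Our contribution is to arrange these ideas so that one-point moments suffice.

We define the continuous model in Section \ref{sec:priors}.
Section \ref{sec:convergence} contains the discretisation, the two inequalities and the convergence theorem.
In Section \ref{sec:rough}, we apply the same proof to the Cauchy walk.

\section{Mat\'ern priors with a log-normal hyperprior}
\label{sec:priors}

Let $d\in\{1,2,3\}$, and let $D\subset\mathbb R^d$ be a product of bounded half-open intervals.
We impose periodic boundary conditions, that is, we regard $D$ as a torus.
Let $w$ and $\widetilde w$ be independent Gaussian white noises on $D$ and $\mathbb R^d$, respectively, and let $\ell_0,\sigma_0>0$.

We write $\|X\|_p=(\E|X|^p)^{1/p}$ for random variables, and $\|\cdot\|_{L^2}$ and $\langle\cdot,\cdot\rangle$ for the spatial norm and pairing.
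Constants $C$ may depend on $p$ and on the model, but not on the mesh or on spatial points.
If a random field $k$ depends only on $\widetilde w$, then, given $\widetilde w$, the variable $\langle w,k\rangle$ is centred Gaussian with variance $\|k\|_{L^2}^2$.
Minkowski's inequality thus gives
\begin{equation}\label{eq:wiener}
\|\langle w,k\rangle\|_p\le C\left(\int_D\|k(t)\|_p^2\,dt\right)^{1/2},\qquad p\ge2 .
\end{equation}

The Green's function $G$ of $1-\lambda^2\Delta$ has the Fourier transform
\begin{equation*}
\widehat G(\xi)=\frac1{1+\lambda^2|\xi|^2},
\end{equation*}
and $G\in L^2$ because $d\le3$. We write $G_y=G(y-\cdot)$.
We use $G$ in two settings: on the torus $D$ with $\lambda=1$, where $\xi$ runs through the dual lattice, and on $\mathbb R^d$ with $\lambda=\ell_0$.
A tilde marks the second setting when a distinction is needed.

The hyperprior solves $(1-\ell_0^2\Delta)u=\sigma_0\ell_0^{d/2}\widetilde w$ on $\mathbb R^d$, that is,
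\begin{equation*}
u(y)=\sigma_0\ell_0^{d/2}\langle\widetilde w,\widetilde G_y\rangle .
\end{equation*}
On $D$, we set
\begin{equation*}
\ell=\exp(u),\qquad q=\ell^{-2},\qquad b=\sigma_0\ell^{d/2-2}.
\end{equation*}
Since $u$ is not periodic, these coefficients may jump across $\partial D$.
As in \cite{RGLM}, Equation \eqref{eq:prior} means that $(q-\Delta)v=bw$ in the sense of distributions on the torus.

Let us recall why this defines a continuous field.
The field $z(y)=\langle w,bG_y\rangle$ solves $(1-\Delta)z=bw$.
In both settings $|\xi|^{1/4}\widehat G\in L^2$, so $\|G_x-G_y\|_{L^2}\le C|x-y|^{1/4}$.
By \eqref{eq:wiener} and Kolmogorov's criterion, we may take $u$ and $z$ to be continuous.
The equation for $v$ is equivalent to
\begin{equation}\label{eq:remainder}
(q-\Delta)(v-z)=(1-q)z .
\end{equation}
Every sample path of $q$ lies between two positive constants, so the Lax--Milgram theorem gives a unique solution $v-z\in H^1$ on the torus.
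Finally, \eqref{eq:remainder} says that $(1-\Delta)(v-z)=(1-q)v$. Hence
\begin{equation}\label{eq:mild}
v(y)=\langle w,bG_y\rangle+\langle f,G_y\rangle,\qquad f:=(1-q)v,
\end{equation}
and both terms are continuous in $y$.

\section{Discretisation and convergence}
\label{sec:convergence}

Let $h=h_N\to0$ be mesh sizes such that the side lengths of $D$ are multiples of $h$, and let $D_h=h\mathbb Z^d\cap D$.
The finite difference Laplacian is $\Delta_h=2dh^{-2}(M-1)$, where $M$ is the average of the $2d$ translations by $\pm he_i$.
The Steklov mollifier $T_h=S_1^2\cdots S_d^2$, where $S_i$ averages over a centred interval of length $h$ in the $i$th variable, is given by
\begin{equation*}
T_hF(x)=\langle F,\phi^h_x\rangle,\qquad \phi^h_x=\phi^h(x-\cdot),\qquad
\phi^h(t)=h^{-d}\prod_{i=1}^d\left(1-|t_i|/h\right)_+ .
\end{equation*}
On the torus, translations are periodic and $\phi^h$ is periodised. Then
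\begin{equation}\label{eq:hat}
\phi^h_x\ge0,\qquad \int_D\phi^h_x(y)\,dy=1,\qquad h^d\sum_{x\in D_h}\phi^h_x(y)=1 .
\end{equation}
For $x\in D_h$ and $y\in D$, we write $x\sim y$ if $|x-y|_\infty\le h$ on the torus.
Note that $\phi^h_x(y)=0$ unless $x\sim y$.

The discrete hypermodel of \cite{RGLM} is\footnote{In the arXiv version of \cite{RGLM}, the noise in the equation for $u^N$ is printed without the tilde. It has to be the noise which drives $u$.}
\begin{align*}
(1-\ell_0^2\Delta_h)u^N&=\sigma_0\ell_0^{d/2}\,T_h\widetilde w &&\text{on } h\mathbb Z^d,\\
(1-(\ell^N)^2\Delta_h)v^N&=\sigma_0(\ell^N)^{d/2}\,T_hw &&\text{on } D_h,
\end{align*}
where $\ell^N=\exp(u^N)$. With $q^N=(\ell^N)^{-2}$ and $b^N=\sigma_0(\ell^N)^{d/2-2}$, the second equation becomes the positive definite system
\begin{equation}\label{eq:discrete}
(q^N-\Delta_h)v^N=b^N\,T_hw .
\end{equation}

In both settings, the Neumann series with $\theta=2d\lambda^2/(h^2+2d\lambda^2)$ gives
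\begin{equation*}
R_h:=(1-\lambda^2\Delta_h)^{-1}=(1-\theta)\sum_{n\ge0}\theta^nM^n .
\end{equation*}
Thus $R_hF(x)=\sum_{a\in h\mathbb Z^d}\pi_aF(x-a)$, with weights $\pi_a\ge0$ which sum to one.
We define the discrete Green's function as $G^h=R_h\phi^h$, so that
\begin{equation}\label{eq:kernel}
R_hT_hF(x)=\langle F,G^h_x\rangle,\qquad G^h_x=G^h(x-\cdot)=\sum_a\pi_a\phi^h_{x-a}.
\end{equation}
In particular, the tempered solution for the hyperprior is
\begin{equation*}
u^N(x)=\sigma_0\ell_0^{d/2}\langle\widetilde w,\widetilde G^h_x\rangle .
\end{equation*}

The first lemma is the only approximation result that we need.

\begin{lemma}\label{lemma:green}
Both on the torus and on $\mathbb R^d$,
\begin{equation*}
\gamma_h:=\sup_{|x-y|_\infty\le h}\|G^h_x-G_y\|_{L^2}\to0\quad\text{as }h\to0 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $s_i=\sin^2(h\xi_i/2)/(h\xi_i/2)^2\in[0,1]$.
The Fourier transform of $\phi^h$ is $s_1\cdots s_d$, and the symbol of $-\Delta_h$ is $\sum_is_i\xi_i^2$.
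The product $s_1\cdots s_d$ is at most $1$ and at most each $s_i$, so
\begin{equation*}
0\le\widehat{G^h}(\xi)=\frac{s_1\cdots s_d}{1+\lambda^2\sum_is_i\xi_i^2}\le\frac1{1+\lambda^2|\xi|^2}=\widehat G(\xi).
\end{equation*}
For fixed $\xi$, every $s_i\to1$. By dominated convergence and Plancherel's theorem, $G^h\to G$ in $L^2$.
The claim follows, since translations of $G$ are continuous in $L^2$.
\end{proof}

The second lemma is the stability estimate. It applies to the continuous and the discrete equation alike.

\begin{lemma}\label{lemma:stability}
Let either $L=\Delta$ and $\int=\int_D dx$, or $L=\Delta_h$ and $\int=h^d\sum_{D_h}$.
Let $\kappa>0$, $r$ and $\rho$ be random fields on the torus or on its mesh, with bounded sample paths and with $r\in H^1$ in the first case.
If $(\kappa-L)r=\rho$, then for every integer $p\ge1$
\begin{equation*}
\E\int|r|^p\le\left(\E\int\kappa^{-1}\right)^{1/2}\left(\E\int\kappa^{2-4p}\right)^{1/4}\left(\E\int\rho^{4p}\right)^{1/4}.
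\end{equation*}
\end{lemma}

\begin{proof}
As $s\mapsto s^{2p-1}$ is increasing, integration or summation by parts gives $\int(-Lr)\,r^{2p-1}\ge0$.
Testing the equation with $r^{2p-1}$ and using H\"older's inequality, we get
\begin{equation*}
\int\kappa r^{2p}\le\int\rho\,r^{2p-1}\le\left(\int\kappa^{1-2p}\rho^{2p}\right)^{\frac1{2p}}\left(\int\kappa r^{2p}\right)^{1-\frac1{2p}} .
\end{equation*}
Hence $\int\kappa r^{2p}\le\int\kappa^{1-2p}\rho^{2p}$ for each sample path. By the Cauchy--Schwarz inequality for $\E\int$,
\begin{equation*}
\left(\E\int|r|^p\right)^2\le\E\int\kappa^{-1}\cdot\E\int\kappa r^{2p}\le\E\int\kappa^{-1}\cdot\E\int\kappa^{1-2p}\rho^{2p}.
\end{equation*}
Applying it once more to the last factor completes the proof.
\end{proof}

\begin{theorem}\label{th:main}
Let $d\le3$, and let $v$ and $v^N$ be the periodic solutions of \eqref{eq:prior} and \eqref{eq:discrete}, with $\ell=\exp(u)$ and $\ell^N=\exp(u^N)$. Then, for every $1\le p<\infty$,
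\begin{equation*}
\E\left[h^d\sum_{x\in D_h}\left|v^N(x)-v(x)\right|^p\right]\to0\quad\text{as }N\to\infty .
\end{equation*}
In particular, $v^N$ converges to $v$ in $L^2(L^2(D_h),P)$.
\end{theorem}

\begin{proof}
It is enough to consider integers $p\ge2$. Each step is proved for all such $p$.

\emph{Step 1: The coefficients.}
By Lemma \ref{lemma:green}, the centred Gaussian variables $u^N(x)$ and $u(y)$ have uniformly bounded variances. Therefore
\begin{equation}\label{eq:A}
\|\ell(y)^{\pm1}\|_p+\|\ell^N(x)^{\pm1}\|_p\le C\qquad\text{for all }y\in D,\ x\in D_h,
\end{equation}
and all powers of $q,b,q^N,b^N$ have uniformly bounded moments too. In particular,
\begin{equation*}
\beta^N_p(y):=\max_{x\sim y}\left(\|q^N(x)-q(y)\|_p+\|b^N(x)-b(y)\|_p\right)\le C .
\end{equation*}
Fix $y$ in the interior of $D$. For small $h$, the relation $x\sim y$ implies $|x-y|_\infty\le h$ in $\mathbb R^d$.
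The Gaussian variable $u^N(x)-u(y)$ then satisfies $\|u^N(x)-u(y)\|_{2p}\le C\widetilde\gamma_h$.
From $|e^s-e^t|\le|s-t|(e^s+e^t)$ and the Cauchy--Schwarz inequality, we get $\beta^N_p(y)\le C\widetilde\gamma_h\to0$.
By bounded convergence,
\begin{equation}\label{eq:B}
\beta^N_p\to0\quad\text{in }L^m(D)\text{ for every }m<\infty .
\end{equation}

\emph{Step 2: Moments of $v$.}
By \eqref{eq:wiener} and \eqref{eq:A}, we have $\|z(y)\|_p\le C$.
Lemma \ref{lemma:stability}, applied to \eqref{eq:remainder}, shows that $\E\int_D|v|^p<\infty$ for all $p$.
By \eqref{eq:A}, the same is true for $f=(1-q)v$.
Hence, for deterministic $k\in L^2(D)$,
\begin{equation}\label{eq:V}
V(k):=\langle w,bk\rangle+\langle f,k\rangle\quad\text{satisfies}\quad\|V(k)\|_p\le C\|k\|_{L^2}.
\end{equation}
Equation \eqref{eq:mild} reads $v(y)=V(G_y)$, so $\|v(y)\|_p\le C$.

\emph{Step 3: A comparison field.}
We imitate \eqref{eq:mild} on the mesh, keeping the exact $f$, and set
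\begin{equation*}
\bar v^N=R_h\left(b^N\,T_hw+T_hf\right).
\end{equation*}
Let $x\sim y$. By \eqref{eq:kernel},
\begin{equation*}
\bar v^N(x)-v(y)=V(G^h_x-G_y)+\langle w,k\rangle,\qquad
k(t)=\sum_a\pi_a\phi^h_{x-a}(t)\left(b^N(x-a)-b(t)\right).
\end{equation*}
The weights $\pi_a\phi^h_{x-a}(t)$ are non-negative, sum to $G^h_x(t)$, and vanish unless $x-a\sim t$. Thus, for any $K>0$,
\begin{equation*}
\|k(t)\|_p\le G^h_x(t)\,\beta^N_p(t)\le C\,|G^h_x(t)-G_y(t)|+K\beta^N_p(t)+C\left(|G_y(t)|-K\right)_+ .
\end{equation*}
Now \eqref{eq:wiener} and \eqref{eq:V} give
\begin{equation*}
\|\bar v^N(x)-v(y)\|_p\le C\left(\gamma_h+K\|\beta^N_p\|_{L^2}+\|(|G|-K)_+\|_{L^2}\right),
\end{equation*}
with $C$ independent of $K$. Letting first $N\to\infty$ and then $K\to\infty$, we obtain
\begin{equation}\label{eq:eta}
\eta^N_p:=\sup_{x\sim y}\|\bar v^N(x)-v(y)\|_p\to0 .
\end{equation}

\emph{Step 4: The residual.}
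By \eqref{eq:discrete} and the definition of $\bar v^N$, the noise cancels in
\begin{equation*}
(q^N-\Delta_h)(v^N-\bar v^N)=(1-q^N)\bar v^N-T_hf=:\rho .
\end{equation*}
Since $\phi^h_x$ has integral one,
\begin{equation*}
\rho(x)=\int_D\phi^h_x(y)\Big[\big(1-q^N(x)\big)\big(\bar v^N(x)-v(y)\big)+\big(q(y)-q^N(x)\big)v(y)\Big]dy .
\end{equation*}
The Minkowski and Cauchy--Schwarz inequalities give $\|\rho(x)\|_p\le C\eta^N_{2p}+C\,T_h\beta^N_{2p}(x)$.
By Jensen's inequality and \eqref{eq:hat},
\begin{equation*}
\E\left[h^d\sum_{x\in D_h}|\rho(x)|^p\right]\le C\left(\eta^N_{2p}\right)^p+C\int_D\beta^N_{2p}(y)^p\,dy ,
\end{equation*}
and this tends to zero for every $p$ by \eqref{eq:B} and \eqref{eq:eta}.
Lemma \ref{lemma:stability} with $\kappa=q^N$, together with \eqref{eq:A}, yields $\E\big[h^d\sum_{D_h}|v^N-\bar v^N|^p\big]\to0$.
The theorem follows from this and \eqref{eq:eta} with $y=x$.
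\end{proof}

\begin{remark}
The theorem in \cite{RGLM} is the case $p=2$ and $d\le2$.
The squared mesh norm is written there as a sum over $h\mathbb Z^d\cap\overline D$ with the weight $h^2$.
For periodic functions, $d\le2$ and $h\le1$, this is at most $2^d$ times our sum, so that convention is covered.
\end{remark}

\begin{remark}
As is noted in \cite[Remark 2]{RGLM}, the noises may also be discretised by cell averages.
This replaces $\phi^h$ by $\chi^h=h^{-d}1_{[-h/2,h/2)^d}$, which satisfies \eqref{eq:hat} and has a smaller support, so only Lemma \ref{lemma:green} needs checking.
The functions $R_h\chi^h$ and $G^h$ are the piecewise constant and the multilinear interpolant of the same nodal values.
On a mesh cell, they differ by at most the sum of the absolute increments of $G^h$ along the edges.
By the equivalence of norms on multilinear polynomials,
$\|R_h\chi^h-G^h\|_{L^2}\le C\sum_i\|G^h(\cdot+he_i)-G^h\|_{L^2}\le C\gamma_h$, as required.
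\end{remark}

\section{Rough hypermodels}
\label{sec:rough}

The law of the hyperprior enters the proof only in Step 1.
The construction of $v$ and Steps 2--4 apply to any measurable length-scalings $\ell$ and $\ell^N$ which are jointly independent of $w$ and satisfy \eqref{eq:A} and \eqref{eq:B}, provided that $\ell$ and $1/\ell$ have bounded sample paths.

For example, let $D\subset[0,\infty)$ be an interval, let $u$ be a Cauchy walk independent of $w$, and let $u^N$ be its restriction to $D_h$.
Set $\ell=g(u)$ and $\ell^N=g(u^N)$, where $g$ is continuous and takes values between two positive constants.
Then \eqref{eq:A} is immediate.
If $y$ is an interior point, $h$ is small and $x\sim y$, then $u(x)-u(y)$ is a Cauchy variable with scale at most $h$, so it tends to zero in probability.
Bounded convergence gives $\beta^N_p(y)\to0$, and hence \eqref{eq:B}.
Thus Theorem \ref{th:main} holds for this hypermodel, which is the extension stated in \cite[Remark 3]{RGLM}.

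\section{Conclusion and discussion}

We have derived the convergence theorem of \cite{RGLM} from one inequality between Fourier symbols and one integration by parts.
The simplification comes from taking expectations point by point.
The discrete hyperprior is never interpolated, and the only Green's functions which appear have constant coefficients.
Lemma \ref{lemma:stability} pays for this with a loss of integrability from $4p$ to $p$, which is harmless because log-normal variables have all moments.

Like the original theorem, our statement gives no convergence rate.
We have also not treated the deeper hierarchies of \cite{Emzir}, where the moment condition \eqref{eq:A} cannot be expected after repeated exponentiation.

\begin{thebibliography}{99}

\bibitem{ABS}
K.~J.~R. Almeida-Sousa, D.~Bolin and A.~B. Simas,
Mass lumping and numerical quadrature for approximation of fractional elliptic differential equations driven by Gaussian white noise,
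arXiv:2608.08658 (2026).

\bibitem{BS}
H.~Brezis and W.~A. Strauss,
Semi-linear second-order elliptic equations in $L^1$,
\emph{J. Math. Soc. Japan}, \textbf{25} (1973), 565--590.

\bibitem{BP}
R.~Buckdahn and \'E.~Pardoux,
Monotonicity methods for white noise driven quasi-linear SPDEs,
in \emph{Diffusion Processes and Related Problems in Analysis, Vol.~I}, Birkh\"auser, 1990, 219--233.

\bibitem{Charrier}
J.~Charrier,
Strong and weak error estimates for elliptic partial differential equations with random coefficients,
\emph{SIAM J. Numer. Anal.}, \textbf{50} (2012), 216--246.

\bibitem{Emzir}
M.~Emzir, S.~Lasanen, Z.~Purisha, L.~Roininen and S.~S\"arkk\"a,
Non-stationary multi-layered Gaussian priors for Bayesian inversion,
arXiv:2006.15634 (2020).

\bibitem{GM}
I.~Gy\"ongy and T.~Mart\'inez,
On numerical solution of stochastic partial differential equations of elliptic type,
\emph{Stochastics}, \textbf{78} (2006), 213--231.

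\bibitem{JS}
B.~S. Jovanovi\'c and E.~S\"uli,
\emph{Analysis of Finite Difference Schemes},
Springer, 2014.

\bibitem{Lindgren}
F.~Lindgren, H.~Rue and J.~Lindstr\"om,
An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach,
\emph{J. R. Stat. Soc. Ser. B}, \textbf{73} (2011), 423--498.

\bibitem{MS}
T.~Mart\'inez and M.~Sanz-Sol\'e,
A lattice scheme for stochastic partial differential equations of elliptic type in dimension $d\ge4$,
arXiv:math/0508339 (2005).

\bibitem{NT}
S.~Nakamura and Y.~Tadano,
On a continuum limit of discrete Schr\"odinger operators on square lattice,
arXiv:1903.10656 (2019).

\bibitem{RGLM}
L.~Roininen, M.~Girolami, S.~Lasanen and M.~Markkanen,
Hyperpriors for Mat\'ern fields with applications in Bayesian inversion,
arXiv:1612.02989 (2016).

\end{thebibliography}

\end{document}
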